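\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{convexity}{Convexity lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Limit Theorem for Semi-supervised\\
Distributionally Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Blanchet and Kang on the Wasserstein
profile function of semi-supervised linear regression. The theorem has three
regimes, according to whether the dimension is one, two or larger. We obtain
them as the three limits of a single binomial probability. A correlation
inequality for two disjoint sets controls the fluctuations, and convexity
supplies all the uniformity that is needed. The proof uses no point process
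approximation and no expansion of optimizers. It needs only second moments and
a bounded continuous density. Finally, we correct a covariance, a sign and an
exponent in the explicit formulas that accompany the original statement.
\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of Blanchet and Kang \cite{ssl} on
semi-supervised learning by distributionally robust optimization (DRO). Their
method fits a model against an adversary who may transport the labeled data,
but only to predictors that have been observed, with or without a label. The
theorem describes how large the adversary's budget should be in linear
regression.

We first recall the formulation. There are $n$ labeled observations
$\{(X_i,Y_i)\}_{i=1}^n$ in $\R^d\times\R$, with empirical measure $P_n$, and
unlabeled predictors $X_{n+1},\dots,X_N$. The estimator solves
\begin{equation}\label{dro}
\min_\beta\ \max_{P:\,D_c(P,P_n)\le\delta}E_P\big[(Y-\beta^TX)^2\big],
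\end{equation}
where $P$ is supported on
$\mathcal X_N=\{X_j\}_{j=1}^N\times\{Y_i\}_{i=1}^n$ and $D_c$ is an optimal
transport cost. The budget $\delta$ is calibrated through the Robust
Wasserstein Profile (RWP) function $R_n(\beta_*)$. This is the least cost at
which $P_n$ can be moved so that the true parameter $\beta_*$ satisfies the
normal equations.

The idea of the proof is as follows. In the dual of the program defining
$R_n(\beta_*)$, a labeled point gains more than a given amount by moving
exactly when some other predictor falls in a certain small set. If that set has
probability $p$, this happens with probability
\begin{equation}\label{binomial}
1-(1-p)^{N-1}.
\end{equation}
At the relevant scale, $Np$ tends to infinity for $d=1$, to a positive constant
for $d=2$, and to zero for $d\ge3$. These are the three regimes of the theorem.
Integrating \eqref{binomial} gives the mean gain. The average gain concentrates
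because occupation of two disjoint sets is negatively correlated. Since the
dual objective is concave, it is enough to do both computations for one value
of the multiplier at a time.

Section \ref{sec:alt} compares this argument with earlier work. Section
\ref{sec:rwp} defines the RWP function and Section \ref{sec:size} states the
theorem. The assumptions, the explicit limit and the complete proof are in
Appendix \ref{app}.

\section{Alternative Approaches to the Limit Theorem}\label{sec:alt}

The proof in \cite{ssl} adapts the six-step argument developed by the same
authors for sample out-of-sample inference \cite{sos}, and we know of no other
proof. After dualizing, it relaxes each inner problem to $\R^d$ and expands the
relaxed optimizer. It then approximates the predictors near that optimizer by a
Poisson process. The outer problem is treated through its first order
condition, separately for $d=1$, $d=2$ and $d\ge3$. Two lemmas of \cite{sos}
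are invoked to confine the multiplier to a compact set and to pass to the limit.

The dual representation, the scalings and the form of the limits are due to
\cite{ssl,sos}, and we keep them. We replace the rest of the argument, and we
use no result of either paper. An exact identity takes the place of the
expansion, and \eqref{binomial} takes the place of the Poisson process. One
variance bound and one convexity argument then serve every dimension.

The tools are classical. Reducing a convex random optimization problem to
pointwise convergence, and localizing it by looking at a sphere, is the method
of Andersen and Gill \cite{ag}, Pollard \cite{pollard}, and Hjort and Pollard
\cite{hp}. Our correlation inequality is an elementary case of the negative
association of multinomial counts \cite{jp}. Weak laws for sums of local
functionals of a sample are proved in great generality, through one- and
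two-point Poisson limits, by Penrose and Yukich \cite{py} and Penrose
\cite{penrose}. Those laws concern the length scale $n^{-1/d}$, which is the
scale of the present problem only for $d=2$.

Without the support constraint, the RWP function is studied in \cite{rwpi}, and
to higher order in \cite{lin}. In that setting the dual objective is an average
of independent terms, and the three regimes do not arise.

\section{The Semi-supervised RWP Function}\label{sec:rwp}

We first write the RWP function as a linear program, and then introduce the
matrices that govern its limit. Throughout, $\|\cdot\|$ is the Euclidean norm
of a vector or the operator norm of a matrix.

\subsection{Defining the profile function:}

The cost of moving unit mass from $(x,y)$ to $(x',y')$ is $\|x-x'\|^2$ if
$y=y'$, and is infinite otherwise. A plan of finite cost can therefore send
$(X_i,Y_i)$ only to the points $(X_j,Y_i)$, $j\le N$. Writing $\pi_{ij}$ for
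the mass sent, we have
\begin{equation}\label{rwp}
R_n(\beta_*)=\min_{\pi\ge0}\Big\{\sum_{i,j}\pi_{ij}\|X_j-X_i\|^2:\
\sum_j\pi_{ij}=\frac1n\ \ \forall i,\ \
\sum_{i,j}\pi_{ij}X_j(Y_i-\beta_*^TX_j)=0\Big\},
\end{equation}
where $i\le n$ and $j\le N$. The value is $+\infty$ if the program is
infeasible.

\subsection{Moving one observation:}

Let $e_i=Y_i-\beta_*^TX_i$, and put
\[
A(x,\eta)=\eta I-x\beta_*^T,\qquad A_i=A(X_i,e_i),\qquad V_i=A_iA_i^T .
\]
Since $Y_i-\beta_*^TX_j=e_i-\beta_*^T(X_j-X_i)$, the effect of a move on the
normal equations is given exactly by
\begin{equation}\label{identity}
X_j(Y_i-\beta_*^TX_j)=X_ie_i+A(X_j,e_i)(X_j-X_i).
\end{equation}
There is no remainder, because the matrix is evaluated at the destination $X_j$.

\section{Asymptotic Size of the Uncertainty Set}\label{sec:size}

The budget recommended in \cite{ssl} for \eqref{dro}, at confidence level
$1-\alpha$, is the $1-\alpha$ quantile $\delta^*$ of $R_n(\beta_*)$. Its size
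is governed by the following result, which is Theorem 1 of \cite{ssl}.

\begin{theorem}[Blanchet and Kang]\label{thm:main}
Suppose that Assumptions A--D of Section \ref{app:assume} hold, that $N\ge n$,
and that $N/n\to\gamma\in[1,\infty)$. Let $\tilde Z\sim\mathcal N(0,E[V_1])$.
\begin{itemize}
\item For $d=1$, there is a constant $\kappa_1$ such that
$nR_n(\beta_*)\Rightarrow\kappa_1\chi_1^2$.
\item For $d=2$, there is a continuous $F_2$, with $F_2(z)=O(\|z\|^2)$ as
$\|z\|\to\infty$, such that $nR_n(\beta_*)\Rightarrow F_2(\tilde Z)$.
\item For $d\ge3$, there is a continuous $F_d$, with $F_d(z)=O(\|z\|^{d/2+1})$
as $\|z\|\to\infty$, such that
$n^{\frac12+\frac3{2d+2}}R_n(\beta_*)\Rightarrow F_d(\tilde Z)$.
\end{itemize}
\end{theorem}

In particular, $\delta^*=O(n^{-1})$ for $d\le2$ and
$\delta^*=O(n^{-1/2-3/(2d+2)})$ for $d\ge3$. We deduce Theorem \ref{thm:main}
from Theorem \ref{thm:explicit} below, which identifies the three limits as one
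Legendre transform. The appendix of \cite{ssl} also gives explicit formulas for
the limits. For $d\ge2$ these need three corrections, which we justify in
Section \ref{app:revisit}. Theorem \ref{thm:main} itself holds as stated.

\section{Conclusions}

The limit theorem for the semi-supervised RWP function follows from duality,
two moment computations and convexity. Its dependence on the dimension comes
from the behavior of \eqref{binomial} when $Np$ is large, of order one, or
small. The argument does not differentiate the density of the predictors, and
it covers errors with no moment beyond the second.

\appendix

\section{Supplementary Material: Details and Proof of Theorem \ref{thm:main}}
\label{app}

Section \ref{app:assume} lists the assumptions, Section \ref{app:revisit}
identifies the limit, and Section \ref{app:proof} contains the proof.

\subsection{Assumptions for Theorem \ref{thm:main}}\label{app:assume}

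We write $X,e,A,V$ for $X_1,e_1,A_1,V_1$.

\medskip
\noindent\textbf{A)} The predictors $X_1,\dots,X_N$ are i.i.d.\ with a bounded
continuous density $f$.

\noindent\textbf{B)} $Y_i=\beta_*^TX_i+e_i$, where the errors are i.i.d.\ and
independent of the predictors.

\noindent\textbf{C)} $E\|X\|^2<\infty$ and $E[e^2]<\infty$.

\noindent\textbf{D)} $E[Xe]=0$.
\medskip

These are implied by the four assumptions of \cite{ssl}, where $f$ is positive
and differentiable with bounded gradient. Indeed, an $\ell$-Lipschitz density
is at least $f(x)/2$ on the ball of radius $f(x)/(2\ell)$ about $x$, so it is
bounded.

If $e=0$ almost surely, then $R_n(\beta_*)=0$, and Theorem \ref{thm:main} holds
with $\kappa_1=0$ and $F_d=0$. From now on we assume that $P(e\ne0)>0$. We have
$\det A=e^{d-1}(e-\beta_*^TX)$, where $\beta_*^TX$ is independent of $e$ and is
either zero or atomless. Hence
\begin{equation}\label{pd}
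V\text{ is positive definite with positive probability.}
\end{equation}
In particular $E[V]$, which is finite by Assumption C, is positive definite.
Finally, the central limit theorem gives
\[
W_n:=\frac1{\sqrt n}\sum_{i=1}^nX_ie_i\Rightarrow Z\sim\mathcal N(0,\Sigma),
\qquad \Sigma=E[e^2]\,E[XX^T].
\]

\subsection{Theorem \ref{thm:main} Revisited}\label{app:revisit}

Let $\omega_d$ be the volume of the unit ball in $\R^d$, and let
$\Lambda(x)=\gamma\omega_df(x)$. Define
\[
r_n=\begin{cases}n,&d\le2,\\ n^{\frac12+\frac3{2d+2}},&d\ge3,\end{cases}
\qquad\qquad
\psi(s)=\begin{cases}1,&d=1,\\ 1-\exp(-s),&d=2,\\ s,&d\ge3,\end{cases}
\]
and, for $v\ge0$ and $\zeta,z\in\R^d$,
\[
\Phi(x,v)=\int_0^v\psi\big(\Lambda(x)t^{d/2}\big)\,dt,\qquad
G(\zeta)=E\,\Phi(X,\zeta^TV\zeta),\qquad
F(z)=\sup_\zeta\{-2\zeta^Tz-G(\zeta)\}.
\]
For $d\le2$ the function $G$ is finite, since $\Phi(x,v)\le v$. For $d\ge3$ we
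allow it to take the value $+\infty$.

\begin{theorem}[Explicit form of Theorem \ref{thm:main}]\label{thm:explicit}
Under the hypotheses of Theorem \ref{thm:main}, and with $P(e\ne0)>0$, the
function $F$ is continuous, $0\le F(z)\le C(1+\|z\|^2)$ for some constant $C$,
and
\begin{equation}\label{limit}
r_nR_n(\beta_*)=F(W_n)+o_p(1)\Rightarrow F(Z).
\end{equation}
If $G$ is finite everywhere, then
$F(z)=-2\tilde\zeta(z)^Tz-G(\tilde\zeta(z))$, where $\tilde\zeta$ is continuous
and $\tilde\zeta(z)$ is the only solution of
\begin{equation}\label{foc}
z=-E\big[\psi\big(\Lambda(X)(\zeta^TV\zeta)^{d/2}\big)V\zeta\big].
\end{equation}
In the three regimes this reads as follows.
\begin{itemize}
\item For $d=1$, $F(z)=z^2/E[V]$. Thus $F(Z)$ has the law of $\kappa_1\chi_1^2$
with $\kappa_1=E[X^2e^2]/E[(e-\beta_*X)^2]$.
\item For $d=2$, let $\tau$ be exponential with rate $\Lambda(X)$ given
$(X,e)$. Then $G$ and \eqref{foc} become
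\[
G(\zeta)=E\big[(\zeta^TV\zeta-\tau)^+\big],\qquad
z=-E\big[\one\{\tau\le\zeta^TV\zeta\}V\zeta\big].
\]
\item For $d\ge3$, they become
\[
G(\zeta)=\frac2{d+2}E\big[\Lambda(X)(\zeta^TV\zeta)^{d/2+1}\big],\qquad
z=-E\big[\Lambda(X)(\zeta^TV\zeta)^{d/2}V\zeta\big].
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} follows on taking
$F_d(z)=F(\Sigma^{1/2}E[V]^{-1/2}z)$, since $2\le d/2+1$ for $d\ge2$.

The proviso that $G$ be finite concerns only the description through
\eqref{foc}. For example, if $d\ge3$ and $E|e|^{d+2}=\infty$, which the
assumptions allow, then $G=\infty$ off the origin and \eqref{limit} holds with
$F=0$.

The formulas in the appendix of \cite{ssl} differ from these in three places,
and each change is necessary. To see this, take $\beta_*=0$,
$X\sim\mathcal N(0,4I)$ and $e\sim\mathcal N(0,1)$.
\begin{itemize}
\item The explicit limits are evaluated there at a Gaussian vector with
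covariance $E[V]$ instead of $\Sigma$. In the example $\Sigma=4E[V]$, and
$F(2z)\ge2F(z)>0$ for $z\ne0$, so $F(Z)$ and $F(\tilde Z)$ have different
means.
\item For $d=2$, the term $2\tilde\zeta(z)^Tz$ has a plus sign there. Since
$\tilde\zeta(z)^Tz\le0$ by \eqref{foc}, the limit would be negative, whereas
$R_n\ge0$.
\item For $d\ge3$, the equation for $\tilde\zeta$ has the exponent $d$ there
instead of $d/2$. In the example the limit would be
$c_1\|\tilde\zeta\|^{2d+2}-c_2\|\tilde\zeta\|^{d+2}$ with $c_1,c_2>0$, which is
negative for small $z\ne0$.
\end{itemize}
Our covariance and sign agree with those in Theorem 3 of \cite{sos}.

\subsection{Proof of Theorem \ref{thm:explicit}}\label{app:proof}

Apart from linear programming duality and textbook probability, we use one
standard fact; see \cite[Section 6]{pollard} or \cite[Lemma 1]{hp}.

\begin{convexity}
Let $H_n:\R^d\to\R$ be random convex functions, and let $H:\R^d\to\R$. If
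$H_n(\zeta)\to H(\zeta)$ in probability for each $\zeta$, then the supremum of
$|H_n-H|$ over any compact set tends to zero in probability.
\end{convexity}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Put $\eps=\sqrt n/r_n$ and $\rho=\eps\sqrt n$. Then $\eps\to0$,
$n\eps^{d+1}\le1$, and
\begin{equation}\label{scales}
\begin{cases}
\rho=1\text{ and }n\eps^d\to\infty,&d=1,\\
\rho=1\text{ and }n\eps^d=1,&d=2,\\
n\eps^d=1/\rho\to0,&d\ge3.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 1: duality.}
The dual of \eqref{rwp} is always feasible. So, whether or not \eqref{rwp} is
feasible,
\[
R_n(\beta_*)=\sup_{\lambda\in\R^d}\ \frac1n\sum_{i=1}^n\min_{j\le N}
\big\{\|X_j-X_i\|^2-\lambda^TX_j(Y_i-\beta_*^TX_j)\big\}.
\]
Substituting $\lambda=2\eps\zeta$ and using \eqref{identity}, we obtain
\begin{equation}\label{dual}
r_nR_n(\beta_*)=\sup_\zeta\{-2\zeta^TW_n-G_n(\zeta)\},\qquad
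G_n(\zeta)=\frac\rho n\sum_{i=1}^ng_i(\zeta),
\end{equation}
where
\[
g_i(\zeta)=\max_{j\le N}q_\eps\Big(X_i,e_i,\frac{X_j-X_i}\eps\Big),\qquad
q_\eps(x,\eta,u)=2\zeta^TA(x+\eps u,\eta)u-\|u\|^2 .
\]
Each $g_i$ is convex in $\zeta$, is nonnegative (take $j=i$), and vanishes at
$\zeta=0$. For $M<\infty$ define the truncations
\[
G_n^M(\zeta)=\frac\rho n\sum_{i=1}^ng_i(\zeta)\one\{\|A_i\|\le M\},\qquad
G^M(\zeta)=E\big[\Phi(X,\zeta^TV\zeta)\one\{\|A\|\le M\}\big].
\]
Then $G_n^M$ is convex and $G_n^M\le G_n$. Also, $G^M$ is finite and
continuous, and $G^M\uparrow G$ as $M\to\infty$.

In Steps 2--4 we fix $\zeta$, and $C$ denotes constants independent of $n$.
Write $a=A(x,\eta)^T\zeta$ and $v=\|a\|^2$. Let
$\theta=1-2\eps\|\zeta\|\|\beta_*\|$, which tends to $1$, and take $n$ so large
that $\theta\ge1/2$. We have $q_0(x,\eta,u)=v-\|u-a\|^2$ and
\begin{equation}\label{q}
q_\eps(x,\eta,u)=q_0(x,\eta,u)-2\eps(\zeta^Tu)(\beta_*^Tu)
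\le2a^Tu-\theta\|u\|^2=\theta^{-1}q_0(x,\eta,\theta u).
\end{equation}
Hence $q_\eps\le v/\theta\le2v$, and $q_\eps>0$ only if $\|u\|<4\|a\|$.

\medskip\noindent\textbf{Step 2: the mean.}
For $t>0$ let $S(x,\eta,t)=\{x+\eps u:q_\eps(x,\eta,u)>t\}$. This set has
probability
\[
p=\eps^d\int f(x+\eps u)\one\{q_\eps(x,\eta,u)>t\}\,du\le C\eps^dv^{d/2}.
\]
We have $g_1>t$ exactly when one of $X_2,\dots,X_N$ lies in $S(X_1,e_1,t)$.
Therefore
\begin{equation}\label{tail}
\rho\,P(g_1>t\mid X_1=x,\,e_1=\eta)=\rho\big[1-(1-p)^{N-1}\big].
\end{equation}
Suppose that $f(x)>0$, as is almost surely the case for $x=X_1$. If $t>v$, then
$p=0$ for large $n$. If $t<v$, then $\{u:q_0>t\}$ is a ball of radius
$\sqrt{v-t}$ and $\{u:q_0=t\}$ is a null set. Dominated convergence then gives
\[
(N-1)p\sim n\eps^d\,\Lambda(x)(v-t)^{d/2}.
\]
So in each of the cases \eqref{scales}, for $t\ne v$, the quantity \eqref{tail}
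converges to
\[
\psi\big(\Lambda(x)(v-t)^{d/2}\big)\one\{t<v\},
\]
whose integral over $t>0$ is $\Phi(x,v)$. Moreover, \eqref{tail} vanishes for
$t>2v$. It is at most $1$ if $d\le2$, and at most $\rho Np\le Cv^{d/2}$ if
$d\ge3$. Since $v$ is bounded on $\{\|A\|\le M\}$, we may integrate over $t$
and $(X_1,e_1)$ by dominated convergence. This gives
\begin{equation}\label{mean}
E\,G_n^M(\zeta)\to G^M(\zeta).
\end{equation}

\medskip\noindent\textbf{Step 3: the variance.}
Let $b=M\|\zeta\|$ and $\bar g_i=g_i\one\{\|A_i\|\le M\}$, so that
$0\le\bar g_i\le2b^2$. Condition on $(X_1,e_1,X_2,e_2)$, and suppose that
$\|A_1\|,\|A_2\|\le M$ and $\|X_1-X_2\|>8b\eps$. For $s,t>0$, the sets
$S(X_1,e_1,s)$ and $S(X_2,e_2,t)$ lie within distance $4b\eps$ of $X_1$ and
$X_2$ respectively. They are therefore disjoint, and $\{g_1>s,\ g_2>t\}$ is the
event that each contains one of the $m=N-2$ other predictors. If the sets have
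probabilities $p$ and $p'$, this event has conditional probability
\[
1-(1-p)^m-(1-p')^m+(1-p-p')^m\le\big[1-(1-p)^m\big]\big[1-(1-p')^m\big],
\]
because $1-p-p'\le(1-p)(1-p')$. By \eqref{tail}, the right side is at most
\[
P(g_1>s\mid X_1,e_1)\,P(g_2>t\mid X_2,e_2).
\]
Integrate over $s$ and $t$, and use the independence of $(X_1,e_1)$ and
$(X_2,e_2)$. Since $f$ is bounded,
\[
E[\bar g_1\bar g_2]\le(E\bar g_1)^2+4b^4P(\|X_1-X_2\|\le8b\eps)
\le(E\bar g_1)^2+C\eps^d .
\]
The $\bar g_i$ are exchangeable, so
\[
\operatorname{Var}G_n^M(\zeta)\le C\rho^2(n^{-1}+\eps^d)
=C(\eps^2+n\eps^{d+2})\to0 .
\]
Together with \eqref{mean}, this proves that
\begin{equation}\label{L2}
G_n^M(\zeta)\to G^M(\zeta)\quad\text{in }L^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: removing the truncation.}
Suppose that $G(\zeta)<\infty$. We claim that
\begin{equation}\label{limsup}
\limsup_nE\,G_n(\zeta)\le G(\zeta).
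\end{equation}
For $d\le2$, Step 2 applies without truncation, because the dominating function
$\one\{t\le2v\}$ has integral $2E[\zeta^TV\zeta]<\infty$. For $d\ge3$, bound
the maximum defining $g_1$ by the sum of the positive parts. Since
$\rho\eps^d=1/n$,
\begin{align*}
E\,G_n(\zeta)&\le\frac Nn\,E\iint f(x)f(x+\eps u)\,q_\eps^+(x,e,u)\,dx\,du\\
&\le\frac Nn\,E\iint\frac{f(x)^2+f(x+\eps u)^2}2\,q_\eps^+(x,e,u)\,dx\,du .
\end{align*}
In the term with $f(x)^2$, apply \eqref{q} and rescale $u$. In the term with
$f(x+\eps u)^2$, note that $q_\eps(x,e,u)=q_0(x+\eps u,e,u)$ and translate $x$.
The result is
\[
E\,G_n(\zeta)\le\frac Nn\cdot\frac{\theta^{-d-1}+1}2\;
E\iint f(x)^2q_0^+(x,e,u)\,du\,dx .
\]
As $\int q_0^+\,du=\omega_d\int_0^v(v-t)^{d/2}dt$, the last expectation equals
$G(\zeta)/\gamma$. This proves \eqref{limsup}.

Since $G_n\ge G_n^M$, it follows from \eqref{L2} and \eqref{limsup} that
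$\limsup_nE|G_n(\zeta)-G(\zeta)|\le2(G(\zeta)-G^M(\zeta))$. Letting
$M\to\infty$, we conclude that
\begin{equation}\label{L1}
G_n(\zeta)\to G(\zeta)\quad\text{in }L^1\text{ whenever }G(\zeta)<\infty .
\end{equation}

\medskip\noindent\textbf{Step 5: taking the supremum.}
When $f(x)>0$, the function $\Phi(x,\cdot)$ is convex, strictly increasing and
zero at the origin. By \eqref{pd}, some $G^{M_0}$ is therefore positive on the
unit sphere, where it has a minimum $c_0>0$. Since $\Phi(x,kv)\ge k\Phi(x,v)$
for $k\ge1$,
\begin{equation}\label{coercive}
G(\zeta)\ge G^M(\zeta)\ge c_0\|\zeta\|^2\qquad
\text{for }\|\zeta\|\ge1\text{ and }M\ge M_0 .
\end{equation}
Thus $0\le F(z)\le c_0+\|z\|^2/c_0$. Being finite and convex, $F$ is
continuous. Now fix $K,\sigma>0$.

\emph{Lower bound.} The open sets $\{z:-2\zeta^Tz-G(\zeta)>F(z)-\sigma\}$,
indexed by the $\zeta$ with $G(\zeta)<\infty$, cover $\R^d$. Finitely many of
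them cover $\{\|z\|\le K\}$. Apply \eqref{L1} at these finitely many $\zeta$.
By \eqref{dual}, with probability tending to one,
\[
\|W_n\|\le K\quad\text{implies}\quad r_nR_n(\beta_*)\ge F(W_n)-2\sigma .
\]

\emph{Upper bound.} Choose $L\ge1$ with $c_0L^2>2KL+\sigma$. The open sets
\[
\{(z,\zeta):-2\zeta^Tz-G^M(\zeta)<F(z)+\sigma\}
\]
increase to $\R^d\times\R^d$ as $M\to\infty$. Fix $M\ge M_0$ for which the set
contains the compact set $\{\|z\|\le K,\ \|\zeta\|\le L\}$. By \eqref{L2}, the
convexity lemma and $G_n\ge G_n^M$, with probability tending to one,
\[
-2\zeta^TW_n-G_n(\zeta)\le-2\zeta^TW_n-G^M(\zeta)+\sigma
\qquad\text{for all }\|\zeta\|\le L .
\]
If $\|W_n\|\le K$, the right side is less than $F(W_n)+2\sigma$ on this ball,
and by \eqref{coercive} it is negative on the boundary. The left side is
concave and vanishes at the origin, so it is also negative outside the ball.
By \eqref{dual}, with probability tending to one,
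\[
\|W_n\|\le K\quad\text{implies}\quad r_nR_n(\beta_*)\le F(W_n)+2\sigma .
\]

Since $W_n$ is tight and $K,\sigma$ are arbitrary, the two bounds give
$r_nR_n(\beta_*)=F(W_n)+o_p(1)$. The continuous mapping theorem completes the
proof of \eqref{limit}.

\medskip\noindent\textbf{The explicit formulas.}
Suppose that $G$ is finite everywhere. The random function
$\varphi(\zeta)=\Phi(X,\zeta^TV\zeta)$ is convex and differentiable, and by
\eqref{pd} it is strictly convex with positive probability. So $G=E\varphi$ is
strictly convex and continuous. By \eqref{coercive}, the supremum defining
$F(z)$ is attained at a single point $\tilde\zeta(z)$, which is locally bounded
in $z$. The graph of $\tilde\zeta$ is closed because $F$ and $G$ are
continuous, so $\tilde\zeta$ is continuous.

For $w\in\R^d$ and $0<|s|\le1$, the quotient
$(\varphi(\zeta+sw)-\varphi(\zeta))/s$ lies between the integrable variables
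$\varphi(\zeta)-\varphi(\zeta-w)$ and $\varphi(\zeta+w)-\varphi(\zeta)$. We may
therefore differentiate under the expectation. The first order condition, which
is necessary and sufficient by concavity, is \eqref{foc}.

Finally, substitute the three forms of $\psi$. For $d=1$ we get
$G(\zeta)=E[V]\zeta^2$. For $d=2$ we have
$\psi(\Lambda(X)t)=P(\tau\le t\mid X,e)$, and hence
$\Phi(X,v)=E[(v-\tau)^+\mid X,e]$. For $d\ge3$ we have
$\Phi(x,v)=\frac2{d+2}\Lambda(x)v^{d/2+1}$. These give the stated formulas.
\end{proof}

\end{document}
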